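\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ent}{{\tt H}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title[Limits of Talagrand's inequality]{Stochastic $p$-Laplace equation: Optimal Transportation Exponents and the Limits of Talagrand's Inequality}
\author{Claude}
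\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The law of the $p$-Laplace equation on $\R^d$ with bounded Lipschitz noise is known to satisfy the quadratic transportation cost inequality on $C([0,T];L^2(\R^d))$. For every $p\ne2$ and every $d$, we construct such a noise for which the inequality fails in all Sobolev norms of positive order, and we determine the optimal exponents of the inequalities that replace it. For $p>2$ it fails although the law has Gaussian concentration in the energy space. In that space it also fails for additive noise: for a Baire generic initial datum and rank-one noise if $p>(3+\sqrt5)/2$, and for every compactly supported initial datum and nonzero compactly supported noise if $p>(d+4+\sqrt{d^2+8})/2$.
\end{abstract}
\maketitle

\section{Introduction}
Fix $T>0$, $1<p<\infty$, and a filtered probability space carrying a cylindrical Wiener process $W$ on a separable Hilbert space $\mathcal H$. We ask in which norms a transportation cost information (TCI) inequality can hold for the law $\mu$ of the solution of
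\begin{equation}\label{eq:spde}
\begin{aligned}
du-{\rm div}_x(|\nabla u|^{p-2}\nabla u)\,dt&=\sigma(u)\,dW(t)\quad\text{in }\Pi_T:=(0,T)\times\R^d,\\
u(0,\cdot)&=u_0 .
\end{aligned}
\end{equation}
The equation models filtration under a power-type Darcy law with random forcing. Its diffusivity vanishes with $\nabla u$ if $p>2$, and it tends to zero for large gradients if $p<2$. Schmitz and Zimmermann \cite{SZ} proved well-posedness for all $p$ and $d$. The paths of the solution lie in the energy space
\[
\cE:=\{u\in\cZ:\ \nabla u\in L^p(\Pi_T)^d\},\qquad \cZ:=C([0,T];L^2(\R^d)).
\]

The quadratic TCI inequality $T^2$ goes back to Talagrand \cite{Tal}. It gives dimension-free concentration and implies the Poincar\'e inequality \cite{OV}, whereas the weaker inequality $T^1$ is equivalent to a Gaussian moment \cite{DGW}. The Girsanov coupling used for diffusions by Djellout, Guillin and Wu \cite{DGW} has been applied to many SPDEs; see e.g.\ \cite{KS,ShZ}. For a perturbed $p$-Laplace equation on a bounded domain $D$, Kavin and Majee \cite{KM} proved $T^2$ on $L^2(0,T;L^1(D))$. For monotone SPDEs in a Gelfand triple $V\subset H\subset V^*$, Li and Wang \cite{LW} proved $T^2$ on $C([0,T];H)$. They also obtained $T^1$ on $L^2(0,T;V)$ for locally monotone drifts with coercivity exponent $2$. Our starting point is the theorem of Majee \cite{Majee}: if $\sigma$ is bounded and Lipschitz, then the law of \eqref{eq:spde} satisfies $T^2$ on $\cZ$ for every $p$.

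The proof in \cite{Majee} uses only the sign of the dissipation. For $p=2$, keeping that term gives $T^2$ on $\cE$, which is a gain of one derivative. One might hope for some gain when $p\neq2$ as well. We show that in general there is none. Non-Gaussian tails are a known obstruction to TCI inequalities, and weaker inequalities adapted to such tails are studied in \cite{GJ}; see also \cite{BHT} for singular SPDEs. Our example for $p<2$ is of this kind. For $p>2$, however, $T^1$ holds on $\cE$ and the obstruction lies at small scales. We know of no earlier result on the failure of $T^2$ for \eqref{eq:spde} under the assumptions of \cite{Majee}.

\subsection{Aim and outline of the paper}
For $p>2$, our method is to find a non-constant functional of the solution which is H\"older continuous \emph{with exponent larger than one}. We proceed as follows.
\begin{itemize}
\item[a)] For each order of smoothness $s\in(0,1]$ we record what the coupling of \cite{DGW,Majee} gives (Theorem \ref{thm:upper}). This part is routine. We then show that the resulting exponents are optimal for all $p\ne2$, all $d$ and all $s$ (Theorem \ref{thm:sharp}). For $p>2$ the noise encodes one random number in infinitely many small, non-interacting bumps.
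\item[b)] For large $p$ and compactly supported data with additive noise, the position of the free boundary is always such a functional (Theorem \ref{thm:front}).
\item[c)] For $p>(3+\sqrt5)/2$, the position of the maximum of a perturbed one-dimensional Barenblatt solution is locally such a functional. As a result, the best $T^2$ constant on $\cE$ blows up at least at the large deviation speed as the noise vanishes, and $T^2$ fails for generic additive noise in every dimension (Theorem \ref{thm:generic}).
\end{itemize}
Section \ref{sec:prelim} contains the framework and the main results. The upper bounds are proved in Section \ref{sec:upper}. Section \ref{sec:tools} provides two tools for the lower bounds, which are proved in Sections \ref{sec:sharp}--\ref{sec:generic}.

\section{Preliminaries and technical framework}\label{sec:prelim}
The letters $c,C$ denote positive constants which may change from line to line. We write $p'=p/(p-1)$, $A(\xi)=|\xi|^{p-2}\xi$ and $\Delta_pv={\rm div}A(\nabla v)$. The norm of $L^m(\R^d)$ is $\|\cdot\|_m$, and
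\[
\|u\|_\cE:=\|u\|_\cZ+\|\nabla u\|_{L^p(\Pi_T)},\qquad \mathcal Y:=\{v\in L^2(\R^d):\nabla v\in L^p(\R^d)^d\}.
\]
The separable Banach space $\cE$ embeds into the solution space $L^{p\wedge2}(0,T;\mathcal Y)$ of \cite{SZ,Majee}. For $p>2$ we use the Gagliardo--Nirenberg inequality
\begin{equation}\label{eq:GN}
\|v\|_p\le C\|\nabla v\|_p^{\theta}\|v\|_2^{1-\theta},\qquad \theta=\frac{d(p-2)}{d(p-2)+2p}.
\end{equation}
By reflection it also holds on half-spaces. It gives $\|u\|_{L^p(\Pi_T)}\le C\|u\|_\cE$.

Our assumptions are those of the TCI inequality in \cite{Majee}:
\begin{itemize}
\item[\bf A.1] $u_0\in L^2(\R^d)$.
\item[\bf A.2] $\sigma$ is a bounded Lipschitz map from $L^2(\R^d)$ to the Hilbert--Schmidt operators $\mathcal L_2(\mathcal H,L^2(\R^d))$.
\end{itemize}
If $\mathcal H=\R$, we regard $\sigma$ as $L^2(\R^d)$-valued. By \cite{SZ}, equation \eqref{eq:spde} has a unique strong solution, and its paths are in $\cE$. The same is true if $\sigma(u)$ is replaced by a given square integrable, progressively measurable process. It\^o's formula gives
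\begin{equation}\label{eq:energy}
\E\big[\|u\|_\cZ^2+\|\nabla u\|^p_{L^p(\Pi_T)}\big]\le C\big(\|u_0\|_2^2+\sup\|\sigma\|^2_{\mathcal L_2}\big).
\end{equation}

\subsection{Transportation cost inequalities and their optimal exponents}
Let $\Ent(\nu|\mu)$ be the relative entropy. For a measurable cost ${\tt c}\ge0$, let $\cT_{\tt c}(\nu,\mu)$ be the infimum of $\int{\tt c}\,d\pi$ over all couplings $\pi$ of $\nu$ and $\mu$.
\begin{defi}
Let $\alpha\ge1$. A probability measure $\mu$ on a metric space $({\tt X},{\tt d})$ satisfies $T^\alpha({\tt C})$ if
\[
{\tt W}_\alpha(\nu,\mu):=\cT_{{\tt d}^\alpha}(\nu,\mu)^{1/\alpha}\le\sqrt{2{\tt C}\,\Ent(\nu|\mu)}\quad\text{for all probability measures }\nu .
\]
It satisfies $T^\alpha$ if this holds for some ${\tt C}<\infty$.
\end{defi}
\begin{thm}[Majee \cite{Majee}]\label{thm:majee}
Under A.1--A.2, $\mu$ satisfies $T^2({\tt C})$ on $\cZ$ with
\[
{\tt C}=2\sup\|\sigma\|_{\mathcal L_2}^2\exp\{2T(1+33\,{\rm Lip}(\sigma)^2)\}.
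\]
\end{thm}

For $0<s\le1$, define $r=r(s)$ and two costs of order $s$ by
\begin{gather*}
\frac1r=\frac{1-s}2+\frac sp,\qquad {\tt D}_s(u,v):=\|u-v\|_\cZ^{1-s}\,\|\nabla(u-v)\|_{L^p(\Pi_T)}^s,\\
{\tt d}_s(u,v):=\int_0^T[u(t)-v(t)]_s\,dt,\qquad [w]_s:=\sup_{0<h\le1}h^{-s}\int_{(0,1)^d}|w(x+he_1)-w(x)|\,dx .
\end{gather*}
The last integral is at most $\min\{2\|w\|_2,h\|\nabla w\|_p\}$, so ${\tt d}_s\le C{\tt D}_s$. The Nikolskii seminorm $[\cdot]_s$ is dominated by the norm of $W^{s,m}((-1,3)^d)$ for every $m\ge1$. We prove upper bounds for the large cost ${\tt D}_s$ and lower bounds for the small cost ${\tt d}_s$.

\begin{thm}\label{thm:upper}
Assume A.1--A.2 and let $0<s\le1$. There is a constant $C$ such that, for all $\nu$,
\[
\cT_{{\tt D}_s^r}(\nu,\mu)\le
\begin{cases}C\,\Ent(\nu|\mu)&\text{if }p\ge2,\\ C\big(\Ent(\nu|\mu)+\Ent(\nu|\mu)^{r/2}\big)&\text{if }p<2.\end{cases}
\]
Moreover, $\mu$ satisfies $T^2$ on $\cE$ if $p=2$, and $T^1$ on $\cE$ if $p>2$.
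\end{thm}

In particular, $\cT_{{\tt d}_s}\le C(1+\Ent)^{1/r}$. The exponent $r$ cannot be improved.

\begin{thm}\label{thm:sharp}
Let $d\ge1$, $p\ne2$, $\mathcal H=\R$ and $u_0=0$. There is a coefficient $\sigma$ satisfying A.2 for which the following holds for every $s\in(0,1]$. The suprema are over all $\nu$ with $0<\Ent(\nu|\mu)<\infty$.
\begin{itemize}
\item[i)] If $p>2$, then
\[
\sup_\nu\frac{\cT_{({\tt d}_s\wedge1)^\alpha}(\nu,\mu)}{\Ent(\nu|\mu)}=\infty\ \text{ for }0<\alpha<r,\qquad
\sup_\nu\frac{\cT_{({\tt d}_s\wedge1)^\alpha}(\nu,\mu)}{\Ent(\nu|\mu)^{\alpha/2}}=\infty\ \text{ for }\alpha>1 .
\]
\item[ii)] If $p<2$, then $\sigma$ is constant and $\displaystyle\sup_\nu\frac{\cT_{{\tt d}_s}(\nu,\mu)}{(1+\Ent(\nu|\mu))^{\beta}}=\infty$ for $\beta<1/r$.
\end{itemize}
In both cases $\mu$ violates $T^2$ for every metric which dominates some ${\tt d}_s$.
\end{thm}

Taking $s=1$ in these two theorems gives a complete classification.
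\begin{cor}
Let $d\ge1$ and $1\le\alpha\le2$, and let ${\tt X}$ be $\cE$ or $L^{p\wedge2}(0,T;\mathcal Y)$. Then $T^\alpha$ holds on ${\tt X}$ for all data satisfying A.1--A.2 if and only if either $p=2$, or $p>2$ and $\alpha=1$.
\end{cor}

\subsection{Additive noise}
The coefficient in Theorem \ref{thm:sharp} i) is nonlocal and built for the purpose. For larger $p$ no special noise is needed. For $p>2$ put
\[
\frac1{\kappa_0}:=\frac{d+1}p+\frac1{p-2},\qquad p_d:=\frac{d+4+\sqrt{d^2+8}}2,\qquad p_*:=\frac{3+\sqrt5}2 .
\]
Then $\kappa_0>1$ if and only if $p>p_d$. Note that $p_1=4$ and $p_d\le d+3$.

\begin{thm}\label{thm:front}
Let $p>p_d$, $u_0\in L^2(\R^d)$ and $\sigma\equiv\Phi\in\mathcal L_2(\mathcal H,L^2(\R^d))\setminus\{0\}$. Suppose that $u_0$ and all functions in the range of $\Phi$ vanish outside one ball. Then, for every $\alpha>1$, $\mu$ violates $T^\alpha$ on $\cE$.
\end{thm}

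\begin{thm}\label{thm:generic}
Let $p>p_*$ and $\mathcal H=\R$. Let ${\tt C}(u_0,\phi)\in[0,\infty]$ be the best $T^2$ constant of $\mu$ on $\cE$ when $\sigma\equiv\phi$.
\begin{itemize}
\item[i)] Let $d=1$ and let $B$ be the Barenblatt solution \eqref{eq:B}. There is $\psi\in C_c^\infty(\R)$ such that
\[
\liminf_{\eps\to0}\ \eps^2\log{\tt C}(B(0),\eps\psi)>0 .
\]
\item[ii)] For every $d\ge1$, ${\tt C}(u_0,\phi)=\infty$ on a dense $G_\delta$ subset of $L^2(\R^d)\times L^2(\R^d)$.
\end{itemize}
\end{thm}

\begin{rem}
By Theorem \ref{thm:majee}, the best constant on $\cZ$ in the setting of i) is $O(\eps^2)$. We do not claim that $p_*$ or $p_d$ is optimal. In particular, we do not know whether $T^2$ can fail on $\cE$ for additive noise when $2<p\le p_*$.
\end{rem}

\section{Upper bounds: Proof of Theorem \ref{thm:upper}}\label{sec:upper}
Let $\Ent:=\Ent(\nu|\mu)<\infty$. The Girsanov construction of \cite{DGW}, \cite[Section 5]{Majee} provides a probability measure $\mathbb P_*$, a Wiener process $W_*$ and an adapted process $g$ with $\E_*\int_0^T\|g\|_{\mathcal H}^2\,dt=2\Ent$, with the following properties. The solution $v$ of \eqref{eq:spde} driven by $W_*$ has law $\mu$. The solution $v_g$ with the additional drift $\sigma(v_g)g$ has law $\nu$. Their difference $Y=v_g-v$ satisfies $\E_*\|Y\|_\cZ^2\le C\Ent$.

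Set $q:=(A(\nabla v_g)-A(\nabla v))\cdot\nabla Y\ge0$. It\^o's formula for $\|Y\|_2^2$, localization and A.2 give
\[
\E_*\int_{\Pi_T}q\le C\,\E_*\int_0^T\big(\|Y\|_2^2+\|g\|_{\mathcal H}^2\big)\,dt\le C\Ent .
\]
If $p\ge2$, then $q\ge2^{2-p}|\nabla Y|^p$, and so $\E_*\|\nabla Y\|^p_{L^p(\Pi_T)}\le C\Ent$. If $p<2$, then $q\ge c|\nabla Y|^2(|\nabla v|+|\nabla Y|)^{p-2}$. Distinguishing whether or not $|\nabla Y|\ge|\nabla v|$, we get
\[
|\nabla Y|^p\le Cq+Cq^{p/2}|\nabla v|^{p(2-p)/2}.
\]
H\"older's inequality and \eqref{eq:energy} then give $\E_*\|\nabla Y\|^p_{L^p(\Pi_T)}\le C(\Ent+\Ent^{p/2})$. In both cases the asserted bound follows from
\[
\E_*\,{\tt D}_s(v_g,v)^r\le\big(\E_*\|Y\|_\cZ^2\big)^{(1-s)r/2}\big(\E_*\|\nabla Y\|^p_{L^p(\Pi_T)}\big)^{sr/p}.
\]

For $p=2$ we have shown $\E_*\|Y\|_\cE^2\le C\Ent$, which is $T^2$. For $p>2$ we have shown ${\tt W}_1\le C\sqrt{1+\Ent}$ on $\cE$. Applying this to $\mu$ conditioned on $\{\|u\|_\cE>R\}$ gives $\mu(\|u\|_\cE>R)\le Ce^{-cR^2}$. Thus $\mu$ has a Gaussian moment, which is equivalent to $T^1$ by \cite[Theorem 2.3]{DGW}. \qed

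\section{H\"older functionals and the free boundary}\label{sec:tools}
\subsection{An obstruction to TCI inequalities}
We use the perturbation by which Otto and Villani \cite{OV} derive the Poincar\'e inequality from $T^2$. For bounded measurable $F$ and small $\vartheta>0$, let $\nu_\vartheta:=(1+\vartheta(F-\int F\,d\mu))\mu$. Since $\log x\le x-1$,
\begin{equation}\label{eq:tilt}
\Ent(\nu_\vartheta|\mu)\le\vartheta^2\Var_\mu F,\qquad \int F\,d\nu_\vartheta-\int F\,d\mu=\vartheta\Var_\mu F .
\end{equation}

\begin{lem}\label{lem:holder}
Let $\mu(\cS)=1$, and let $F:\cS\to\R$ be bounded, measurable and not $\mu$-a.s.\ constant. Suppose that $|F(u)-F(v)|\le C\,{\tt c}(u,v)^\kappa$ for all $u,v\in\cS$, where $\kappa>0$. Then $\cT_{({\tt c}\wedge1)^\alpha}(\cdot,\mu)/\Ent(\cdot|\mu)$ is unbounded for $0<\alpha<2\kappa$. If $\kappa>1$, then $\cT_{({\tt c}\wedge1)^\alpha}(\cdot,\mu)/\Ent(\cdot|\mu)^{\alpha/2}$ is unbounded for every $\alpha>1$.
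\end{lem}
\begin{proof}
As $F$ is bounded, $|F(u)-F(v)|\le C({\tt c}\wedge1)^{\alpha\wedge\kappa}$. Every coupling $\pi$ of $\nu_\vartheta$ and $\mu$ is carried by $\cS\times\cS$. By \eqref{eq:tilt} and Jensen's inequality,
\[
\vartheta\Var_\mu F\le C\Big(\int({\tt c}\wedge1)^\alpha\,d\pi\Big)^{\min\{1,\kappa/\alpha\}} .
\]
Hence $\cT_{({\tt c}\wedge1)^\alpha}(\nu_\vartheta,\mu)\ge c\,\vartheta^{\max\{1,\alpha/\kappa\}}$, while $\Ent(\nu_\vartheta|\mu)\le C\vartheta^2$. Let $\vartheta\to0$.
\end{proof}

\subsection{Stability of the free boundary}
Let $p>2$, $R_0>0$ and $|e|=1$. Let $\cS_e$ be the closed set of those $u\in\cE$ which satisfy $u(0)=0$ and, weakly, $\partial_tu=\Delta_pu$ in the half-space $\{x\cdot e>R_0\}$. Put
\[
\Sigma_\rho:=\{(t,x)\in\Pi_T:\ x\cdot e>\rho+t\},\qquad R_e(u):=\inf\{\rho\ge R_0:\ u=0\text{ a.e.\ in }\Sigma_\rho\}.
\]
The next lemma rests on the classical local energy method \cite{ADS,DV}. For finite propagation in stochastic porous media equations, see \cite{Gess,FG,GSU}.

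\begin{lem}\label{lem:front}
$R_e$ is finite on $\cS_e$, and
\[
|R_e(u)-R_e(v)|\le C(d,p)\,\|\nabla(u-v)\|_{L^p(\Pi_T)}^{\kappa_0}\qquad\text{for all }u,v\in\cS_e .
\]
\end{lem}
\begin{proof}
For $\rho\ge R_0$, let $I(\rho)$, $E(\rho)$ and $S(\rho)$ be the integrals of $|u|^p$, $|\nabla u|^p$ and $u^2$ over $\Sigma_\rho$, and let $m(\rho):=\sup_t\int_{x\cdot e>\rho+t}u^2\,dx$. All four are finite. Put $\eta:=(x\cdot e-t-\rho)_+\wedge n$ and test the equation with $\eta^pu$, using Steklov averages. This gives
\[
\frac12\int\eta^pu^2(t)+\frac p2\int_0^t\!\!\int_{\eta<n}\eta^{p-1}u^2+\int_0^t\!\!\int\eta^p|\nabla u|^p\le p\int_0^t\!\!\int\eta^{p-1}|\nabla u|^{p-1}|u| .
\]
Apply Young's inequality and let $n\to\infty$. For every $h>0$ we obtain
\[
m(\rho+h)+E(\rho+h)\le Ch^{-p}I(\rho),\qquad S(\rho+h)\le Ch^{1-p}I(\rho).
\]
By \eqref{eq:GN} on half-spaces and H\"older's inequality in time, $I\le CE^\theta(m^{(p-2)/2}S)^{1-\theta}$. Therefore
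\[
I(\rho+h)\le Ch^{-a}I(\rho)^{1+b},\qquad b:=\tfrac12(1-\theta)(p-2),\quad a:=pb+p-1+\theta .
\]
By Stampacchia's lemma \cite[Ch.~II, Lemma B.1]{KiS}, a nonincreasing function $I\ge0$ with this property satisfies $I(\rho+h)=0$ as soon as $h^a\ge CI(\rho)^b$. In particular $R_e(u)<\infty$.

Now let $h:=R_e(u)-\rho>0$. Then $h^a\le CI(\rho)^b$, and the Poincar\'e inequality in a slab of width $h$ gives $I(\rho)\le h^pE(\rho)$. Hence $h^{p-1+\theta}\le CE(\rho)^b$. Since $pb/(p-1+\theta)=\kappa_0$, this reads
\[
R_e(u)-\rho\le C\|\nabla u\|_{L^p(\Sigma_\rho)}^{\kappa_0}.
\]
If $R_e(v)<R_e(u)$, take $\rho=R_e(v)$ and note that $\nabla v=0$ in $\Sigma_\rho$.
\end{proof}

\section{Optimality of the exponents: Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}
\subsection{The degenerate case $p>2$}
\subsubsection{\bf Bounded martingales}
Let $\tau=T/2$ and $Z_t:=e^{iW_t+t/2}$. Then $dZ=iZ\,dW$ and $|Z_t|=e^{t/2}$, so $|Z|$ can serve as a clock. Define
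\[
\xi_t:=\int_0^t(\tau-t')_+\,d\Re Z_{t'},\qquad N_t:=\int_0^t(t'-\tau)_+\,dZ_{t'} .
\]
Integration by parts shows that $|Z-1|$, $|\xi|$ and $|N|$ are bounded on $[0,T]$ by a constant $K$. It also gives
\begin{equation}\label{eq:N}
|N_t|\ge n(t):=(t-\tau)e^{t/2}-\int_\tau^te^{t'/2}\,dt'>0\qquad(\tau<t\le T).
\end{equation}
The process $\xi$ is constant after time $\tau$, and $\Var\xi_T>0$ by It\^o's isometry. For $k\ge0$ put
\[
\ell_k:=2^{-k-4},\qquad a_k:=\ell_k^{p/(p-2)},\qquad \omega_k:=\frac1{(k+1)(k+2)} .
\]
Let $\lambda_0:=0$ and $\lambda_k:=a_1/(2Ka_k)$ for $k\ge1$. Since $N$ vanishes up to time $\tau$, the process $Y^k_t:=e^{i\lambda_k\xi_T}N_t$ is a martingale bounded by $K$, with
\[
dY^k_t=iZ_t\,(t-\tau)_+\,e^{i\lambda_k\xi_t}\,dW_t .
\]

\subsubsection{\bf One cell}
Let $\phi\in C_c^\infty(\R^d)$ with $\int\phi>0$. Let $M$ be a real martingale with $M_0=0$ and $|M|\le K$, whose integrand with respect to $W$ is bounded. Let $U=U[M]$ solve $dU=\Delta_pU\,dt+\phi\,dM$ with $U(0)=0$. The function $y=U-\phi M$ satisfies $\partial_ty=\Delta_pU$, so
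\[
\frac12\|y(t)\|_2^2+\int_0^t\!\!\int|\nabla U|^p=\int_0^t\!\!\int M\,A(\nabla U)\cdot\nabla\phi .
\]
Thus $\|U\|_\cE$ is bounded by a deterministic constant which does not depend on $M$. By Lemma \ref{lem:front} with $v=0$, all the $U[M]$ are supported in one fixed cube.

For a cube $Q=x_Q+[0,\ell)^d$, write
\[
f_Q(x):=\ell^{p/(p-2)}f\big((x-x_Q)/\ell\big).
\]
This operation commutes with $\Delta_p$. After replacing $\phi$ by a rescaled copy, we may therefore assume that $\phi$ and all the $U[M]$ are supported in $[\frac14,\frac34]^d$. Define a bounded linear functional on $L^2(\R^d)$ by $\mathfrak m_Q(v):=\int_Qv\big/\int\phi_Q$. Testing the equation with a function equal to $1$ on $Q$ gives
\begin{equation}\label{eq:mass}
\mathfrak m_Q\big(U[M]_Q(t)\big)=M_t .
\end{equation}

\subsubsection{\bf The noise coefficient}
The slab $[\frac1{k+2},\frac1{k+1})\times[0,1)^{d-1}$ has width $\omega_k\ge3\ell_k$. Choose a family $\mathcal Q_k$ of cubes of side $\ell_k$ such that the cubes
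\[
Q,\qquad Q':=Q+\ell_ke_1,\qquad Q'':=Q+2\ell_ke_1\qquad(Q\in\mathcal Q_k)
\]
are pairwise disjoint and lie in this slab, and such that $\omega_k/6\le\ell_k^d\,\#\mathcal Q_k\le\omega_k/3$. Let $Q_1,Q_2,Q_3$ be disjoint unit cubes outside $[0,1)^d$.

For $v\in L^2(\R^d)$, let $z(v)$ be the projection of $1+\mathfrak m_{Q_1}(v)+i\,\mathfrak m_{Q_2}(v)$ onto the disc $\{|z|\le e^{T/2}\}$. Put
\[
{\tt t}(v):=2\log(|z(v)|\vee1),\qquad y_k(v):=iz(v)\,({\tt t}(v)-\tau)_+\,e^{i\lambda_k\mathfrak m_{Q_3}(v)},
\]
and define
\[
\sigma:=\Re(iz)\,\phi_{Q_1}+\Im(iz)\,\phi_{Q_2}+(\tau-{\tt t})_+\Re(iz)\,\phi_{Q_3}+\sum_{k\ge0}\sum_{Q\in\mathcal Q_k}\big(\Re y_k\,\phi_Q+\Im y_k\,\phi_{Q''}\big).
\]
The $y_k$ are uniformly bounded and ${\rm Lip}(y_k)\le C/a_k$. The bumps have disjoint supports, and $\sum_{Q\in\mathcal Q_k}\|\phi_Q\|_2^2\le C\omega_ka_k^2$. Since $\sum_k\omega_k=1$, the coefficient $\sigma$ satisfies A.2.

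The solution is explicit. Assign the martingales $M^Q=\Re Z-1,\ \Im Z,\ \xi$ to $Q=Q_1,Q_2,Q_3$. For $Q\in\mathcal Q_k$, assign $\Re Y^k$ to $Q$ and $\Im Y^k$ to $Q''$. Let $u:=\sum U[M^Q]_Q$, summed over all these cubes. For a cube of side $\ell$, both $\|U_Q\|_\cZ^2$ and $\|\nabla U_Q\|_{L^p(\Pi_T)}^p$ are at most $C\ell^{d+2p/(p-2)}$. The supports are disjoint, so the series converges in $\cE$ and
\[
du=\Delta_pu\,dt+\sum\phi_Q\,dM^Q .
\]
By \eqref{eq:mass}, $z(u(t))=Z_t$, ${\tt t}(u(t))=t$ and $\mathfrak m_{Q_3}(u(t))=\xi_t$. Hence the last sum equals $\sigma(u)\,dW$, and $u$ is the solution of \eqref{eq:spde}.

\subsubsection{\bf The H\"older estimate}
Let $F(u):=\mathfrak m_{Q_3}(u(T))$. For the solution this is $\xi_T$, which is not a.s.\ constant. Let $\cS$ be the set of $u\in\cE$ with $|F(u)|\le K$ for which there is a function $N^u$ with $|N^u_t|\ge n(t)$ and
\[
\mathfrak m_{Q'}(u(t))=0,\qquad \mathfrak m_Q(u(t))+i\,\mathfrak m_{Q''}(u(t))=e^{i\lambda_kF(u)}N^u_t
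\]
for all $t\in(\tau,T]$, $k\ge0$ and $Q\in\mathcal Q_k$. The level $k=0$ determines $N^u$, so $\cS$ is closed. By \eqref{eq:N} and \eqref{eq:mass}, $\mu(\cS)=1$.

Let $u,v\in\cS$ and $w=u(t)-v(t)$, where $t>\tau$. In the definition of $[w]_s$, take $h=\ell_k$ and integrate only over the cubes $Q$ and $Q'$ with $Q\in\mathcal Q_k$. Since $\int_{Q'}w=0$,
\[
[w]_s\ge\ell_k^{-s}\sum_{Q\in\mathcal Q_k}\Big(\Big|\int_Qw\Big|+\Big|\int_{Q''}w\Big|\Big)\ge c\,b_k\big|e^{i\lambda_kF(u)}N_t^u-e^{i\lambda_kF(v)}N_t^v\big| ,
\]
where $b_k:=\omega_ka_k\ell_k^{-s}=\omega_ka_k^{2/r}\le b_0$. The case $k=0$ bounds $|N_t^u-N_t^v|$. By the triangle inequality and integration over $(\tau,T]$,
\[
b_k\,\big|e^{i\lambda_kF(u)}-e^{i\lambda_kF(v)}\big|\int_\tau^Tn(t)\,dt\le C\,{\tt d}_s(u,v)\qquad(k\ge1).
\]
Suppose that $\delta:=|F(u)-F(v)|>0$. Since $\lambda_1\delta\le1$, there is a largest $k\ge1$ with $\lambda_k\delta\le1$. For this $k$ we have $\lambda_k\delta>2^{-p/(p-2)}$, so $b_k\le C{\tt d}_s(u,v)$. We also have $\delta\le Ca_k$. If $0<\kappa<r/2$, then $a_k\le C_\kappa b_k^\kappa$, because $a_k$ decays geometrically and $\omega_k$ only polynomially. Therefore
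\[
|F(u)-F(v)|\le C_\kappa\,{\tt d}_s(u,v)^\kappa\qquad\text{for all }u,v\in\cS\text{ and }0<\kappa<r/2 .
\]
As $r>2$, Lemma \ref{lem:holder} gives both assertions of i).

\subsection{The singular case $p<2$}
Let
\[
\sigma\equiv\phi:={\bf 1}_{(0,2)^d}\sum_{j\ge1}j^{-2}\sin(2^j\pi x_1).
\]
Fix a nonzero $\zeta\in C_c^\infty((0,1)^d)$ with $0\le\zeta\le1$, and put
\[
\psi_k:=\zeta\sin(2^k\pi x_1),\qquad\Psi_k:=\psi_k-\psi_k(\cdot-2^{-k}e_1),\qquad G_k(u):=\int_0^T\langle u(t),\Psi_k\rangle\,dt .
\]
Since $\langle w,\Psi_k\rangle=\int\psi_k(x)\,(w(x)-w(x+2^{-k}e_1))\,dx$, we have $|G_k(u)-G_k(v)|\le2^{-ks}{\tt d}_s(u,v)$. Take $w=\phi$ in this formula. The terms with $j>k$ vanish. Those with $j<k$ produce frequencies of size at least $2^{k-1}\pi$, and contribute $O(2^{-k})$ after an integration by parts. Hence $\langle\phi,\Psi_k\rangle=k^{-2}\int\zeta+O(2^{-k})$.

For $R\ge0$, let $\nu_R$ be the law of the solution with $W_t$ replaced by $W_t+Rt$, so that $\nu_0=\mu$. The Cameron--Martin formula gives $\Ent(\nu_R|\mu)\le R^2T/2$. It\^o's formula gives $\int\|\nabla u\|^p_{L^p(\Pi_T)}\,d\nu_R\le C(1+R^2)$. Testing the equation with $\Psi_k$ and using $\|\nabla\Psi_k\|_p\le C2^k$, we obtain
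\[
\Big|\int G_k\,d\nu_R-\tfrac12RT^2\langle\phi,\Psi_k\rangle\Big|\le C2^k(1+R^2)^{1/p'} .
\]
Take $R=R_k:=(k^32^k)^{p/(2-p)}$. The right-hand side is then at most $CR_kk^{-3}$, and so is the corresponding bound for $R=0$. For large $k$ it follows that
\[
\cT_{{\tt d}_s}(\nu_{R_k},\mu)\ge c\,2^{ks}k^{-2}R_k=c\,k^{-2-3s}R_k^{2/r}.
\]
Since $R_k$ grows exponentially, ii) follows. As $1/r>1/2$, even $T^1$ fails. \qed

\section{Compactly supported additive noise: Proof of Theorem \ref{thm:front}}\label{sec:front}
\subsection{Spreading of the support}
We need to know that the support of a solution is unbounded in time, even if the solution changes sign and has zero mass. The proof combines the monotonicity of the Rayleigh quotient, as in \cite{BH}, with a Pohozaev identity.

\begin{lem}\label{lem:escape}
Let $p>2$, and let $v$ solve $\partial_tv=\Delta_pv$ on $(t_0,\infty)\times\R^d$ with $0\ne v(t_0)\in L^2(\R^d)$. Then no bounded set contains the support of $v(t)$ for all $t\ge t_0$.
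\end{lem}
\begin{proof}
The function $v$ is the $L^2$ gradient flow of the convex lower semicontinuous functional $J=\frac1p\|\nabla\cdot\|_p^p$. Put $D:=\|\nabla v\|_p^p$ and $H:=\|v\|_2^2$. By \cite[Theorem 3.2]{Br}, $v$, $D$ and $H$ are locally Lipschitz for $t>t_0$, and for a.e.\ $t$
\[
-\partial_tv\in\partial J(v),\qquad D'=-p\|\partial_tv\|_2^2,\qquad H'=2\langle\partial_tv,v\rangle=-2D .
\]
Suppose that the supports lie in one bounded set, and put $\Lambda v:=x\cdot\nabla v+\frac d2v$. Then $\langle\Lambda v,v\rangle=0$, and $H+\|\Lambda v\|_2^2\le CD^{2/p}$ by the Poincar\'e and H\"older inequalities.

Let $w_\lambda:=\lambda^{d/2}v(t,\lambda\,\cdot)$ and $\gamma:=1+\frac d2-\frac dp>0$. Then $J(w_\lambda)=\lambda^{p\gamma}J(v)$, and $\lambda\mapsto J(w_\lambda)+\langle\partial_tv,w_\lambda\rangle$ is minimal at $\lambda=1$. Hence $\langle\partial_tv,\Lambda v\rangle=-\gamma D$. As long as $H>0$, Bessel's inequality gives
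\[
\|\partial_tv\|_2^2\ge\frac{D^2}H+\frac{\gamma^2D^2}{\|\Lambda v\|_2^2}\ge\frac{D^2}H+cD^{2-2/p},
\]
and therefore
\[
\Big(\frac{D^{2/p}}H\Big)'=\frac{2D^{2/p}}H\Big(\frac DH-\frac{\|\partial_tv\|_2^2}D\Big)\le-2c\,\frac DH=c\,(\log H)' .
\]
Integrate this from a time $t_1>t_0$ with $H(t_1)>0$. Since $D^{2/p}/H\ge0$, we find that $H$ is bounded away from zero on $[t_1,\infty)$. This contradicts $H'=-2D\le-cH^{p/2}$.
\end{proof}

\subsection{The free boundary is random}
Let the data vanish for $|x|>R_0$. Then $\mu(\cS_e)=1$ for every unit vector $e$. If some $R_e$ is not $\mu$-a.s.\ constant, the theorem follows from Lemmas \ref{lem:front} and \ref{lem:holder}, with $F=\arctan R_e$ and $\kappa=\kappa_0>1$.

Suppose instead that all the $R_e$ are a.s.\ constant. Then there is a cube $Q$ which a.s.\ contains the support of $u(t)$ for all $t\le T$. Pick $\phi=\Phi h\ne0$. The solution of $\partial_tv=\Delta_pv+\phi$, $v(0)=0$, is nonzero at some time $t_0>0$. Continue it after $t_0$ without the source term, and call the result $v$.

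Let $\lambda$ be large. By the Cameron--Martin theorem there is an equivalent measure $\mathbb P_\lambda$ under which $u$ solves \eqref{eq:spde} with the additional drift $\lambda^{p-1}\phi\,{\bf 1}_{[0,\lambda^{2-p}t_0]}(t)$. For $t\le\lambda^{p-2}T$, the process $v_\lambda(t):=\lambda^{-1}u(\lambda^{2-p}t)$ satisfies
\[
dv_\lambda=\big(\Delta_pv_\lambda+\phi\,{\bf 1}_{[0,t_0]}\big)dt+\lambda^{-p/2}\Phi\,d\widetilde W,\qquad v_\lambda(0)=u_0/\lambda,
\]
where $\widetilde W$ is a $\mathbb P_\lambda$-Wiener process. It\^o's formula and the monotonicity of $A$ give
\[
\E_\lambda\|v_\lambda(t)-v(t)\|_2^2\le\lambda^{-2}\|u_0\|_2^2+\lambda^{-p}\,t\,\|\Phi\|_{\mathcal L_2}^2 .
\]
Each $v_\lambda(t)$ vanishes outside $Q$. Letting $\lambda\to\infty$, we see that $v(t)$ does so for every $t\ge0$. This contradicts Lemma \ref{lem:escape}. \qed

\begin{rem}
In Theorems \ref{thm:sharp} i) and \ref{thm:front}, the function $F$ has positive variance, while its local Lipschitz constant on the support of $\mu$ in $\cE$ is zero. With this notion of gradient, $\mu$ therefore satisfies no Poincar\'e and no logarithmic Sobolev inequality on its support.
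\end{rem}

\section{Generic additive noise: Proof of Theorem \ref{thm:generic}}\label{sec:generic}
\subsection{Small noise around the Barenblatt solution}
Let $d=1$ and $k=1/(2p-2)$. For $t>-1$ define
\begin{equation}\label{eq:B}
B(t,x):=(1+t)^{-k}\Big(1-\tfrac{p-2}p\,k^{\frac1{p-1}}\big|x(1+t)^{-k}\big|^{p'}\Big)_+^{\frac{p-1}{p-2}} .
\end{equation}
Then $A(B_x)=-kxB/(1+t)$ and $B_t=(A(B_x))_x$. Near its maximum, $B$ has the familiar profile $-|x|^{p'}$, and $p_*$ is the exponent at which this profile leaves $W^{2,p}_{\rm loc}(\R)$. Choose $b,c_0>0$ such that
\[
B>0\quad\text{and}\quad B_t\le-2c_0\qquad\text{on }[-\tfrac12,T]\times[-4b,4b].
\]
Let $\psi\in C_c^\infty((2b,4b))$ be nonnegative and nonzero, and let $\mu_\eps$ be the law for the data $(B(0),\eps\psi)$.

For a continuous path $\omega$ with $\omega(0)=0$, let $u^\omega:=y+\psi\omega$, where $\partial_ty=\Delta_p(y+\psi\omega)$ and $y(0)=B(0)$. Testing with $y$ gives $\|u^\omega_x\|_{L^p(\Pi_T)}\le C(1+\|\omega\|_\infty)$. For two paths, testing with $y-\tilde y$ gives
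\[
\|y-\tilde y\|_\cZ^2+\|u^\omega_x-u^{\tilde\omega}_x\|_{L^p(\Pi_T)}^p\le C\big(1+\|\omega\|_\infty+\|\tilde\omega\|_\infty\big)^{p-1}\|\omega-\tilde\omega\|_\infty .
\]
So $\omega\mapsto u^\omega$, first defined for smooth paths, extends to a continuous map into $\cE$, and $\mu_\eps$ is the law of $u^{\eps W}$. This map takes values in the closed set
\[
\cS:=\{u\in\cE:\ u(0)=B(0),\ \ \partial_tu=\Delta_pu\text{ in }(0,T)\times(-2b,2b)\}.
\]

We use the following interior regularity for $u_t-\Delta_pu=g$, where $g$ is a fixed smooth function. If a family of weak solutions on a rectangle is bounded in $L^\infty_tL^2_x\cap L^p_tW^{1,p}_x$, then $u$ and $u_x$ are bounded in a H\"older space on each compact subset \cite{DiB}. Where $|u_x|$ is also bounded away from zero, the equation is uniformly parabolic, and $u_t$ is locally bounded in a H\"older space as well \cite{LSU}.

\begin{lem}\label{lem:ridge}
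There is $\eta>0$ with the following property. For $u\in\mathcal G:=\{u\in\cS:\|u-B\|_\cE\le\eta\}$ and $t\in[0,T/2]$, the function $u_x(t,\cdot)$ has exactly one zero $\gamma_u(t)$ in $(-b,b)$, and $\gamma_u$ is continuous. The functional $F(u):=\int_0^{T/2}|\gamma_u(t)|\,dt$ satisfies
\[
|F(u)-F(v)|\le C\|u-v\|_\cE^{p/(1+p')}\qquad(u,v\in\mathcal G).
\]
\end{lem}
\begin{proof}
Extend each $u\in\cS$ by $B$ to negative times. This gives a weak solution on $(-\frac12,T)\times(-2b,2b)$. If $u\to B$ in $\cS$, then $u_x\to B_x$ locally uniformly, by the regularity just quoted. Since $B_x\ne0$ at $x=\pm b$, also $u_t\to B_t$ uniformly on $[-\frac14,\frac34T]\times\{\pm b\}$. For small $\eta$, every $u\in\mathcal G$ therefore satisfies
\[
u_t(t,\pm b)\le-c_0,\qquad u_x(t,-b)>0>u_x(t,b)\qquad(-\tfrac14\le t\le\tfrac34T).
\]
For small $h>0$, the solutions $u(t+h,x)+c_0h$ and $u(t,x)$ are ordered on the parabolic boundary of $[-\frac14,\frac T2]\times[-b,b]$. The comparison principle gives $u(t+h,x)+c_0h\le u(t,x)$ in this rectangle. Hence $(A(u_x))_x=u_t\le-c_0$ there, in distributions.

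As $u_x$ is continuous, $x\mapsto A(u_x(t,x))+c_0x$ is nonincreasing on $[-b,b]$ for each $t\in[0,T/2]$. This gives the unique zero, its continuity, and the bound $|u_x|^p\ge(c_0|x-\gamma_u(t)|)^{p'}$. Between $\gamma_u(t)$ and $\gamma_v(t)$, the functions $u_x$ and $v_x$ have opposite signs. Thus
\[
\|u_x(t)-v_x(t)\|_p^p\ge c\,|\gamma_u(t)-\gamma_v(t)|^{1+p'} .
\]
Integrate in time and apply H\"older's inequality.
\end{proof}

Clearly $F(B)=0$. We show next that the noise does move the maximum.

\begin{lem}\label{lem:moves}
Let $\omega(t)=\delta t$ with $\delta>0$, and suppose that $u=u^\omega\in\mathcal G$. Then $F(u)>0$.
\end{lem}
\begin{proof}
Here $u_t=\Delta_pu+\delta\psi$, so $w:=u-B\ge0$ by comparison. Suppose that $\gamma_u\equiv0$ on $[0,T/2]$. Then the continuous flux $j:=A(u_x)-A(B_x)$ vanishes at $x=0$. Test $w_t=j_x$ on $\{x<0\}$ with $w\min\{n|x|,1\}$ and let $n\to\infty$. Since $jw_x\ge0$, we get $w=0$ for $x\le0$ and $t\le T/2$. In particular $w(t,0)=w_x(t,0)=0$, so
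\begin{equation}\label{eq:flat}
V(t,x):=\int_0^xw(t,x')\,dx'=o(x^2)\qquad\text{as }x\downarrow0 .
\end{equation}
On $(0,T/2)\times(0,4b)$, the function $V\ge0$ is a classical solution of
\[
V_t=aV_{xx}+\delta\int_0^x\psi,\qquad a:=(p-1)\int_0^1|B_x+\lambda w_x|^{p-2}\,d\lambda\ge c|B_x|^{p-2}\ge c_1x^{2-p'},
\]
and $a$ is continuous. The source is nonnegative, and it is positive near $x=4b$. The strong maximum principle therefore gives $V>0$.

We finish with a barrier of Hopf type. Let $c_2:=c_1p'(p'-1)$, and choose $x_1\in(0,b)$ with $x_1^{p'}\le c_2T/8$. For $\beta>0$, the function
\[
\underline V:=\beta\big(x^{p'}-c_2(T/4-t)\big)
\]
satisfies $\underline V_t\le a\underline V_{xx}$ for $0<x<x_1$. On the rectangle $[T/8,T/4]\times[0,x_1]$ it is nonpositive at $t=T/8$ and at $x=0$. For small $\beta$ it lies below $V$ at $x=x_1$. The maximum principle gives $V(T/4,x)\ge\beta x^{p'}$ on $[0,x_1]$. Since $p'<2$, this contradicts \eqref{eq:flat}.
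\end{proof}

\subsubsection{\bf Proof of i)}
The condition $p>p_*$ means that $\kappa:=\min\{2,p/(1+p')\}>1$. Define
\[
G(u):=F(u)\min\{1,\,2-2\|u-B\|_\cE/\eta\}\ \text{ on }\mathcal G,\qquad G:=0\ \text{ on }\cS\setminus\mathcal G .
\]
This function is bounded and Lipschitz on $\cS$, and it equals $F$ within distance $\eta/2$ of $B$. Let $\mathcal B:=\{v:\|v-B\|_\cE>\eta/4\}$. By Lemma \ref{lem:ridge}, there is a constant $C_1$ such that
\[
|G(u)-G(v)|\le C_1\|u-v\|_\cE^\kappa+C_1\|u-v\|_\cE\,{\bf 1}_{\mathcal B}(v)\qquad(u,v\in\cS).
\]
Suppose that ${\tt C}_\eps:={\tt C}(B(0),\eps\psi)$ is finite, and apply \eqref{eq:tilt} to $G$ and $\mu_\eps$. With ${\tt W}_2={\tt W}_2(\nu_\vartheta,\mu_\eps)$ we get
\[
\vartheta\Var_{\mu_\eps}G\le C_1{\tt W}_2^\kappa+C_1{\tt W}_2\,\mu_\eps(\mathcal B)^{1/2},\qquad{\tt W}_2\le\vartheta\big(2{\tt C}_\eps\Var_{\mu_\eps}G\big)^{1/2}.
\]
Dividing by $\vartheta$ and letting $\vartheta\to0$ gives
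\begin{equation}\label{eq:var}
\Var_{\mu_\eps}G\le2C_1^2\,{\tt C}_\eps\,\mu_\eps(\mathcal B).
\end{equation}

Choose $\delta_0>0$ such that $u^\omega\notin\mathcal B$ whenever $\|\omega\|_\infty\le\delta_0$. Then $\mu_\eps(\mathcal B)\le2e^{-\delta_0^2/(2T\eps^2)}$. Let $\omega_*(t):=\delta_0t/(2T)$. By Lemma \ref{lem:moves}, $3g:=G(u^{\omega_*})>0$. The set $\{\omega:G(u^\omega)>2g\}$ is open and contains $\omega_*$, so the lower bound in Schilder's theorem gives
\[
\liminf_{\eps\to0}\eps^2\log\mu_\eps(G>2g)\ge-\frac12\int_0^T|\dot\omega_*|^2\,dt=-\frac{\delta_0^2}{8T}.
\]
Moreover $\mu_\eps(G<g)\to1$, and $\Var_{\mu_\eps}G\ge g^2\mu_\eps(G>2g)\,\mu_\eps(G<g)$. Now \eqref{eq:var} yields
\[
\liminf_{\eps\to0}\eps^2\log{\tt C}_\eps\ge\frac{3\delta_0^2}{8T}>0 .
\]

\subsection{Proof of ii)}
We use two stability properties of $T^2$, following \cite[Lemmas 2.1 and 2.2]{DGW}.

First, the image of a $T^2({\tt C})$ measure under a $K$-Lipschitz map satisfies $T^2(K^2{\tt C})$.

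Second, let $\mu_n$ and $\mu$ be probability measures on $\cE$ with $\mu_n\to\mu$ weakly on $\cZ$. If every $\mu_n$ satisfies $T^2({\tt C})$ on $\cE$, then so does $\mu$. Indeed, $\|u-v\|_\cE^2$, extended by $+\infty$, is lower semicontinuous on $\cZ\times\cZ$. The associated transportation cost is therefore lower semicontinuous under weak convergence on $\cZ$. For $\nu=f\mu$ with $f\in C_b(\cZ)$, pass to the limit along $f\mu_n/\int f\,d\mu_n$. Any $\nu$ of finite entropy is a limit of such measures in total variation, with converging entropies.

Let $\mathcal K_n:=\{(u_0,\phi):{\tt C}(u_0,\phi)\le n\}$. For two sets of data, It\^o's formula gives
\[
\E\|u-\tilde u\|_\cZ^2\le C\big(\|u_0-\tilde u_0\|_2^2+\|\phi-\tilde\phi\|_2^2\big).
\]
Hence $\mathcal K_n$ is closed. By Baire's theorem it suffices to show that it has empty interior. Suppose that it contains a ball. We may assume that its center $(u_0,\phi)$ is compactly supported. By translation invariance, $\mathcal K_n$ contains the ball of the same radius around every spatial translate of this pair.

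We insert the one-dimensional example into these balls. For $\delta\in(0,1)$ and $L\ge1$, define $\ell\le1$ by
\[
\ell^{1+2p/(p-2)}L^{d-1}=\delta^2 .
\]
Let $Q_L:=(-L,L)^d$, and for a function $f$ on $\R$ put $f^\ell(x):=\ell^{p/(p-2)}f(x_1/\ell)$. Then
\begin{equation}\label{eq:lift}
\|f^\ell\|^2_{L^2(Q_L)}\le2^{d-1}\delta^2\|f\|^2_{L^2(\R)},\qquad\|f^\ell\|^p_{W^{1,p}(Q_L)}\le2^{d-1}\delta^2\|f\|^p_{W^{1,p}(\R)} .
\end{equation}
We can therefore fix $\delta$ so small that
\[
\Big(u_0(\cdot-2Le_1)+{\bf 1}_{Q_L}B(0)^\ell,\ \ \phi(\cdot-2Le_1)+\eps{\bf 1}_{Q_L}\psi^\ell\Big)\in\mathcal K_n\qquad\text{for all }L\ge1,\ 0<\eps\le1 .
\]
Fix $\eps$. Let $u^L$ be the solution with these data, and let $v=u^{\eps W}$ be the one-dimensional solution driven by the same Brownian motion.

Choose $\chi\in C_c^\infty((-1,1))$ with $0\le\chi\le1$, $\chi(0)=1$ and $\int\chi=1$. Put $\zeta_L(x):=\prod_{i=1}^d\chi(x_i/L)$ and
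\[
(P_Lu)(t,y):=\ell^{-p/(p-2)}L^{1-d}\int_{\R^{d-1}}(\zeta_Lu)(t,\ell y,x')\,dx',
\]
with no integral if $d=1$. By H\"older's inequality,
\[
\|P_Lu\|_\cZ^2\le C\delta^{-2}\|\zeta_Lu\|_\cZ^2,\qquad\|\partial_yP_Lu\|_{L^p((0,T)\times\R)}^p\le C\delta^{-2}\|\nabla(\zeta_Lu)\|_{L^p(\Pi_T)}^p .
\]
In view of \eqref{eq:GN}, $P_L$ maps the $d$-dimensional energy space to the one-dimensional one, with norm at most some $K$ independent of $L$ and $\eps$. Thus the law of $P_Lu^L$ satisfies $T^2(K^2n)$.

For large $L$, the functions $u^L$ and $v^\ell$ have the same initial datum and the same noise on $Q_L$. Test the difference of their equations with $\zeta_L^2(u^L-v^\ell)$. By the monotonicity of $A$,
\[
\|\zeta_L(u^L-v^\ell)\|_\cZ^2\le\frac CL\int_0^T\!\!\int_{Q_L}\big(|\nabla u^L|^{p-1}+|\nabla v^\ell|^{p-1}\big)\big(|u^L|+|v^\ell|\big).
\]
By \eqref{eq:GN}, \eqref{eq:energy} and \eqref{eq:lift}, the integral is bounded in probability as $L\to\infty$. Since $P_Lv^\ell=\chi(\ell y/L)\,v$, it follows that $P_Lu^L\to v$ in $\cZ$, in probability. The second stability property now shows that $\mu_\eps$ satisfies $T^2(K^2n)$ on $\cE$. This holds for every $\eps\in(0,1]$, which contradicts i). \qed

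\end{document}
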